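# Low Rank Matrix Completion Below the Relative Noise Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study low rank matrix completion (LRMC) when an adversary may change each observed entry by a fraction $\epsilon$ of its magnitude. For this noise model, Abbasi and Vaswani showed that Alternating GD and Minimization (AltGDmin) reaches an error of order $\epsilon$. We ask whether this floor is real. Consider an $n\times q$ matrix of rank $r\ge3$, with $n\le q$ and random isotropic factors, sampled at rate $p$. We show that the floor affects only the scales of its rows and columns. A variant of AltGDmin that fits only the smallest observed entries recovers the matrix, up to these scales, with error $O(\epsilon\, r\log q/(np))$. This holds for all $\epsilon\le1/2$ once $np\gtrsim r\log r\log q$. The rate is optimal up to logarithmic factors, even when the noise is floating-point rounding. Rank two is the only exception: there, a floor survives even when every entry is observed.

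## I. Introduction

This work determines how much damage entrywise relative noise can do in LRMC. Abbasi and Vaswani [1] measure noise by the largest ratio $\epsilon$ between a noise entry and the corresponding matrix entry. This is the natural model for data stored in low precision. Their Corollary 6.1 gives an error proportional to $\epsilon$, however many entries are observed.

Part of this floor cannot be removed, because multiplying a row or a column by $1+\epsilon$ is admissible noise and preserves the rank. But scalings account for only $n+q-1$ of the $r(n+q-r)$ degrees of freedom. *Can relative noise hide anything else?* We show that it can hide almost nothing else when $r\ge3$, and that it can when $r=2$.

### A. Problem Setup and Notation

Let $X^\star\in\mathbb R^{n\times q}$ have rank $r$, with $n\le q$. Let $\xi_{jk}$ be i.i.d. Bernoulli$(p)$, independent of $X^\star$, and let $\Omega=\{(j,k):\xi_{jk}=1\}$. We observe
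$$y_{jk}=\xi_{jk}\,x^\star_{jk}(1+w_{jk}),\qquad |w_{jk}|\le\epsilon,\qquad 0<\epsilon\le 1/2. \tag{1}$$
The noise may depend on $X^\star$, on $\Omega$, and on the algorithm's random choices.

*1) Notation.* We put $d=np$ and $L=\log q$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix or the $L^2$ norm of a function. For a unit vector $u$, $\Pi_u=I-uu^\top$. The letters $c,C$ denote positive absolute constants that may change between uses. "Whp" means with probability at least $1-q^{-5}$. Concentration bounds are applied with failure probability $q^{-10}$, which allows union bounds over pairs of indices.

*2) Assumption.* We use a random model for the directions of the factors.

**Assumption 1.1.** $X^\star=D_aZD_b$ with $Z=\sqrt r\,UV^\top$. The rows $u_j$ of $U$ and $v_k$ of $V$ are independent and uniform on the unit sphere of $\mathbb R^r$. The diagonal matrices $D_a,D_b$ have fixed unknown positive entries $a_j,b_k$, with $\frac1q\sum_kb_k^2=1$ and $\max_kb_k\le\mu$.

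The entries $z_{jk}=\sqrt r\langle u_j,v_k\rangle$ have unit variance. A product of two standard Gaussian matrices satisfies the assumption conditionally on the row norms of its factors, with $\mu^2=O(1+L/r)$ whp.

We measure error without and with free rescaling:
$$\mathrm{Err}_0(X)=\frac{\|D_a^{-1}XD_b^{-1}-Z\|_F}{\sqrt{nq}},\qquad \mathrm{Err}(X)=\inf_{D_1,D_2}\frac{\|D_1XD_2-Z\|_F}{\sqrt{nq}}.$$
The infimum is over positive diagonal matrices.

*3) Federation.* As in [1], the columns may be divided among nodes that communicate only with a center.

### B. Related Work

Guarantees for LRMC with deterministic noise bound the error by a norm of the noise [2]–[4]. Under (1) they give order $\epsilon$ at best. Exact recovery at the optimal sample size was obtained recently in [5], [6]. Table I summarizes the noisy guarantees.

| Guarantee | Required $np$ | Noise level | $\mathrm{Err}_0$ | $\mathrm{Err}$ |
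|---|---|---|---|---|
| AltGDmin [1] | $r^2\log q\log(1/\epsilon)$ | $\epsilon\lesssim r^{-1/2}$ | $\epsilon$ | $\epsilon$ |
| Kelner et al. [4] | $\tilde O(r^{1+o(1)})$ | any | $r^{1.5+o(1)}\epsilon$ | $r^{1.5+o(1)}\epsilon$ |
| **Theorem 2.1** | $r\log r\log q$ | $\epsilon\le1/2$ | $\epsilon$ | $\epsilon r\log q/(np)$ |
| **Lower bound, Theorem 2.2** | | $\epsilon\le1/2$ | | $\epsilon r/(np\log(np))$ |

*Table I. Orders of magnitude for $r\ge3$, $n\approx q$, and scales of order one.*

The closest result is for regression. Baby, Das, Nagaraj and Netrapalli [7] study a known Gaussian design with independent zero-mean multiplicative noise. They obtain a fast rate by emphasizing samples with small responses. We use the same principle, but here both factors are unknown and the noise is adversarial. The rank-two exception has no analogue in regression.

Multiplicative noise in rank-one completion is studied in [8]. Error inversely proportional to the oversampling ratio is familiar from quantized frames and one-bit sensing with a known design [9], [10]. Our lower bound uses the cell-counting idea from that literature. Completion from noisy signs is studied in [11].

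### C. Contributions and Novelty

We give a polynomial-time algorithm whose error, up to scalings, is the noise level divided by the oversampling ratio, apart from a logarithm (Theorem 2.1). We prove a nearly matching lower bound and show that the rate fails in rank two (Theorem 2.2). We also show that the dichotomy holds for all factor directions with densities bounded above and below (Theorem 2.3). We are not aware of an earlier LRMC guarantee that falls below the level of adversarial relative noise.

### D. Organization

Sec. II gives the algorithm and the theorems, and Sec. III explains the ideas. Theorem 2.1 is proved in Sec. IV and its lemmas in Sec. V. Theorems 2.2 and 2.3 are proved in Secs. VI and VII. Sec. VIII concludes.

## II. Small-Entry AltGDmin Algorithm and Guarantees

### A. Algorithm

Fix a small absolute constant $c_0$ and set
$$\delta=\sqrt{rL/d},\qquad \theta=\delta/c_0,\qquad \tau=\delta^2/c_0^4.$$

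*1) Initialization.* We estimate the directions from the signs, which the noise does not change. Write $\Omega=\Omega'\cup\Omega''$ with $\Omega',\Omega''$ independent Bernoulli$(p')$ sets, where $(1-p')^2=1-p$. This is done by assigning each observed entry at random to one set or to both. Note that $p'\ge p/2$.

Let $\omega=\mathbb E|\langle u_1,v_1\rangle|\asymp r^{-1/2}$. Put
$$S'=\mathrm{sign}(Y)_{\Omega'}/(p'\omega\sqrt{nq}),$$
with zeros outside $\Omega'$, and define $S''$ likewise. Take the top $r$ left and right singular vectors of $S'$. Set to zero their rows of norm above $2r/\sqrt n$ and $2r/\sqrt q$ respectively, and call the results $U^{(0)},V^{(0)}$. Let $\hat U$ and $\hat V$ be $S''V^{(0)}$ and $S''^\top U^{(0)}$ with rows normalized to unit length.

Next we estimate the scales and keep only the small entries:
$$\hat a_j^2=\frac1{pq}\sum_ky_{jk}^2,\qquad \hat b_k^2=\frac1{pn}\sum_j\frac{y_{jk}^2}{\hat a_j^2},\qquad \tilde y_{jk}=\frac{y_{jk}}{\hat a_j\hat b_k},$$
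$$\mathcal E=\{(j,k)\in\Omega:|\tilde y_{jk}|\le10\tau\}.$$
Each column retains order $r\log q$ entries.

*2) Iterations.* The row variable is $\mathbf F=(F,s)\in\mathbb R^{n\times r}\times\mathbb R^n$, and the column variable is $\mathbf G=(G,t)\in\mathbb R^{q\times r}\times\mathbb R^q$. The rows $f_j,g_k$ of $F,G$ are directions, while $s_j,t_k$ correct the scales. Define
$$\|\mathbf F\|_\tau^2=\frac{\|F\|_F^2+\tau^2|s|^2}{n},\qquad \|\mathbf G\|_\tau^2=\frac{\|G\|_F^2+\tau^2|t|^2}{q},\qquad \|M\|_{\mathcal E}^2=\frac1{\tau pnq}\sum_{\mathcal E}M_{jk}^2.$$
The cost is $J=\frac12\|\mathcal B(\mathbf F,\mathbf G)\|_{\mathcal E}^2$, where $\mathcal B$ is the bilinear map
$$\mathcal B(\mathbf F,\mathbf G)_{jk}=\sqrt r\langle f_j,g_k\rangle-s_jt_k\tilde y_{jk}.$$

Let $\mathcal V$ be the convex set of $\mathbf G$ satisfying
$$\langle g_k,\hat v_k\rangle=1,\qquad |g_k-\hat v_k|\le\theta,\qquad |t_k-1|\le c_0\qquad\text{for all }k.$$
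Let $\mathcal U$ be the convex set of $\mathbf F$ satisfying the analogous conditions with $\hat u_j$, together with
$$\|F-\hat U\|\le\theta\sqrt{n/r},\qquad (F-\hat U)^\top\hat U=0,\qquad \sum_js_j=n.$$

**Algorithm 1.** Start from $\mathbf F=(\hat U,\mathbf 1)$ and repeat the following two steps $T$ times.

1. Set $\mathbf G\leftarrow\arg\min_{\mathcal V}J(\mathbf F,\cdot)$.
2. Set $\mathbf F\leftarrow\mathrm{Proj}_{\mathcal U}(\mathbf F-c_0\nabla_{\mathbf F}J(\mathbf F,\mathbf G))$, with gradient and projection taken in $\|\cdot\|_\tau$.

Perform step 1 once more and return $\hat x_{jk}=\hat a_j\hat b_k\sqrt r\langle f_j,g_k\rangle/(s_jt_k)$.

Both steps are convex programs of polynomial size. We treat them, and the SVD, as solved exactly.

*3) Federated implementation.* Step 1 decouples over columns, and the gradient is a sum over columns. So each iteration needs one exchange of $n(r+1)$ numbers between each node and the center.

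### B. Guarantees

**Theorem 2.1.** There are absolute constants $c_0,C_1,C$ with the following property. Suppose Assumption 1.1 holds, $r\ge3$, $np\ge C_1(r\log r+\mu^2)\log q$, and $T\ge C\log(np/\epsilon)$. With probability at least $1-q^{-3}$, simultaneously for all noise satisfying (1),
$$\mathrm{Err}(\hat X)\le C\epsilon\,\frac{r\log q}{np}\qquad\text{and}\qquad \mathrm{Err}_0(\hat X)\le C\epsilon.$$

**Theorem 2.2 (Lower bounds).** Suppose Assumption 1.1 holds with all scales equal to one.

1. Let $r\ge3$ and $np\ge Cr$. Let the observed entries be rounded toward zero to signed integer powers of $1+\epsilon$. Then every estimator has $\mathrm{Err}\ge c\epsilon r/(np\log(np))$ with probability at least $0.9$.
2. Let $r=2$ and $n\ge C$, with any $p\le1$. For every estimator there is noise satisfying (1) for which $\mathrm{Err}\ge c\min(\epsilon,q^{-1/2})$ with probability at least $1/4$.

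**Theorem 2.3 (Rigidity without isotropy).** Let $X^\star=D_aZD_b$ with arbitrary positive scales. Let $(u_j)$ and $(v_k)$ be independent i.i.d. samples whose densities with respect to the uniform law lie in $[1/K,K]$. In this theorem $c,C$ depend on $r$ and $K$. Define
$$\mathcal R(\epsilon)=\sup\{\mathrm{Err}(X'):\ \mathrm{rank}\,X'\le r,\ |x'_{jk}-x^\star_{jk}|\le\epsilon|x^\star_{jk}|\text{ for all }j,k\}.$$
If $n\ge C\log q$, then with probability at least $1-Cq^{-3}$, for all $\epsilon\le c$,
$$\mathcal R(\epsilon)=0\ \text{ if }r=1,\qquad \mathcal R(\epsilon)\ge c\epsilon\ \text{ if }r=2,\qquad \mathcal R(\epsilon)\le C\epsilon\,\frac{\log q}{n}\ \text{ if }r\ge3.$$

## III. Discussion and Proof Main Ideas

### A. Discussion

The rate in Theorem 2.1 is the product of $\epsilon$ and $r\log q/(np)$. Treating the noise as additive gives only the first factor. The signs do not depend on $\epsilon$, so they cannot give an error that vanishes with it. The bound on $\mathrm{Err}_0$ has the best possible order, since noise can imitate a change of $D_a$.

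Theorem 2.3 covers Gaussian factors with any fixed nonsingular covariances. For $r\ge3$ and full observation, it shows that every rank-$r$ matrix consistent with the data is accurate far below the noise level, up to scalings.

### B. Proof Novelty and Outline

An entry of size $\tau$ carries noise of size only $\epsilon\tau$. The difficulty is to show that these entries determine the factors with a stability constant that does not degrade as $\tau\to0$.

In that limit, the entries record only that $u_j\perp v_k$. For $r\ge3$, the fundamental theorem of projective geometry says that the bijections preserving all such incidences come from linear maps. For $r=2$, any deformation of the projective line preserves them.

Lemma 5.2 is a quantitative infinitesimal version of this fact, uniform in $r$. It rests on the inequality $3/(r+1)<1$. Lemma 5.1 transfers it to a sample with only $r\log q$ entries per column, although these entries are selected by their values.

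Several ingredients adapt known ideas:

- The iteration has the structure of AltGDmin [1], with row constraints as in [13]. Its analysis uses a regularity inequality as in [14].
- The initialization is spectral estimation on the sphere, as in [12].
- Gaps derived from Gegenbauer polynomials appear in [15].
- Lemma 4.2 resembles Tyler's normalization [16].
- Lemma 4.4 is a variant of the bounds in [17], proved with random hyperplane codes [18].

## IV. Proving Theorem 2.1

### A. Definitions and Expressions

In Secs. IV and V, $c$ and $C$ do not depend on $c_0$ or $C_1$. We choose $c_0$ small and then $C_1$ large, so that $\theta,\tau\le c_0$. Note that $\theta^2=c_0^2\tau$.

Let $\Omega_\tau=\{(j,k)\in\Omega:|z_{jk}|\le\tau\}$, and define $\|\cdot\|_{\Omega_\tau}$ like $\|\cdot\|_{\mathcal E}$.

Call $U'$ *$\eta$-close* to $U$ if $\max_j|u_j'-u_j|\le\eta$ and $\|U'-U\|\le\eta\sqrt{n/r}$. For $V$, replace $n$ by $q$. When $\|U\|\le2\sqrt{n/r}$, closeness is preserved up to a constant under left multiplication by a diagonal matrix $I+O(\eta)$ and right multiplication by any matrix $I+O(\eta)$.

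### B. Lemmas for Proving Theorem 2.1

The lemmas assume the hypotheses of Theorem 2.1. Their events do not depend on the noise.

**Lemma 4.1 (Initialization).** Whp the following hold.

1. $\|\frac rnU^\top U-I\|\le C\delta$ and $\|\frac rqV^\top V-I\|\le C\delta$.
2. For some orthogonal $O$, $\hat UO$ is $C\delta$-close to $U$ and $\hat VO$ is $C\delta$-close to $V$.
3. The ratios $\hat a_j/a_j$ and $\hat b_k/b_k$ lie in $[1/4,4]$ and equal $1+O(\epsilon+c_0^2)$. Also $\Omega_\tau\subseteq\mathcal E\subseteq\Omega_{100\tau}$.

**Lemma 4.2 (Alignment).** Whp the following holds for all $\eta\le c$. Let $U'$ and $\hat U$ be any matrices $\eta$-close to $U$, where $\hat U$ has unit rows. Then there are a matrix $A=I+O(\eta)$ and scalars $\lambda_j=1+O(\eta)$ such that the vectors $f_j=\lambda_jAu'_j$ satisfy
$$\langle f_j,\hat u_j\rangle=1\ \text{ for all }j,\qquad \sum_j(f_j-\hat u_j)\hat u_j^\top=0.$$

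**Lemma 4.3 (Spectral gap on the small entries).** For any fixed $\tau\in[CrL/d,\,c]$, whp the following hold.

1. Each row $j$ has at most $C\tau pq$ entries in $\Omega_\tau$. The sum of $r\langle h,v_k\rangle^2$ over these entries is at most $C\tau pq|h|^2$ for all $h$, and at least $c\tau pq|h|^2$ for $h\perp u_j$. The same holds for columns, with $n$ in place of $q$.
2. For any vectors $\phi_j\perp u_j$, $\psi_k\perp v_k$ and scalars $\alpha_j,\beta_k$, let $\Phi,\Psi$ have rows $\phi_j,\psi_k$, and put
$$\Lambda_{jk}=\sqrt r\langle\phi_j,v_k\rangle+\sqrt r\langle u_j,\psi_k\rangle+(\alpha_j+\beta_k)z_{jk},\qquad \Gamma=\frac{\sqrt r}{n}\|\Phi^\top U\|_F+\frac\tau n\Big|\sum_j\alpha_j\Big|.$$
Then $\|\Lambda\|_{\Omega_\tau}\ge c\big(\|(\Phi,\alpha)\|_\tau+\|(\Psi,\beta)\|_\tau\big)-C\Gamma$.

**Lemma 4.4 (Second-order term).** Whp, for all $\eta>0$ and all $F,G$ with row norms at most $\eta$ and $\|F\|\le\eta\sqrt{n/r}$,
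$$\frac r{pnq}\sum_\Omega\langle f_j,g_k\rangle^2\le C\eta^2\Big(\frac{\|F\|_F^2}n+\frac{\|G\|_F^2}q\Big).$$

### C. Proof of Theorem 2.1

We work on the events of the lemmas, using Lemma 4.3 at both $\tau$ and $100\tau$. Rotating $\hat U$ and $\hat V$ together does not change the output, so we take $O=I$.

*Step 1: a feasible target.* Apply Lemma 4.2 with $U'=U$. Put
$$f_j^\star=\lambda_jAu_j,\qquad g_k^\star=\nu_kA^{-\top}v_k,\qquad \nu_k=1/\langle\hat v_k,A^{-\top}v_k\rangle=1+O(\delta).$$
Then $\sqrt r\langle f_j^\star,g_k^\star\rangle=\lambda_j\nu_kz_{jk}$. The matrices $F^\star,G^\star$ are $C\delta$-close to $U,V$. Since $C\delta\le\theta$, they satisfy their constraints.

If $\epsilon\le c_0^2$, put $s_j^\star=\varrho\lambda_j\hat a_j/a_j$ and $t_k^\star=\nu_k\hat b_k/(\varrho b_k)$, with $\varrho$ chosen so that $\sum_js_j^\star=n$. These numbers are $1+O(c_0^2)$. If $\epsilon>c_0^2$, put $s_j^\star=t_k^\star=1$. In both cases $\mathbf F^\star\in\mathcal U$ and $\mathbf G^\star\in\mathcal V$.

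Let $R^\star=\mathcal B(\mathbf F^\star,\mathbf G^\star)$ and $\Delta=\epsilon\tau/c_0^2$. In the first case $R^\star_{jk}=-\lambda_j\nu_kz_{jk}w_{jk}$ on $\mathcal E$. In the second, $|R^\star_{jk}|\le C\tau$ on $\mathcal E$. So in both cases
$$|R^\star_{jk}|\le C\Delta\ \text{ on }\mathcal E,\qquad \|R^\star\|_{\mathcal E}\le C\Delta. \tag{2}$$

*Step 2: upper bounds.* For feasible $\mathbf F,\mathbf G$, write $\dot{\mathbf F}=\mathbf F-\mathbf F^\star$, $\dot{\mathbf G}=\mathbf G-\mathbf G^\star$, and $N=\|\dot{\mathbf F}\|_\tau+\|\dot{\mathbf G}\|_\tau$. Let $\mathbf H$ be any difference of two points of $\mathcal U$. Lemma 4.3(1) and the bound $|\tilde y_{jk}|\le10\tau$ give
$$\|\mathcal B(\mathbf H,\mathbf G^\star)\|_{\mathcal E}\le C\|\mathbf H\|_\tau,\qquad \|\mathcal B(\mathbf F^\star,\dot{\mathbf G})\|_{\mathcal E}\le C\|\dot{\mathbf G}\|_\tau. \tag{3}$$
We also have
$$\|\mathcal B(\mathbf H,\dot{\mathbf G})\|_{\mathcal E}\le Cc_0\big(\|\mathbf H\|_\tau+\|\dot{\mathbf G}\|_\tau\big). \tag{4}$$
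For the inner-product part of $\mathcal B$, this is Lemma 4.4 with $\eta=2\theta$, since $\theta^2/\tau=c_0^2$. For the scale part, use $|\dot t_k\tilde y_{jk}|\le20c_0\tau$ and the row counts in Lemma 4.3(1).

*Step 3: a lower bound.* Let $\mathcal L=\mathcal B(\dot{\mathbf F},\mathbf G^\star)+\mathcal B(\mathbf F^\star,\dot{\mathbf G})$. Define $\phi_j\perp u_j$, $\psi_k\perp v_k$, $\alpha_j$ and $\beta_k$ by
$$\phi_j+\alpha_ju_j=\frac{A^{-1}\dot f_j}{\lambda_j}-\frac{\dot s_j}{s_j^\star}u_j,\qquad \psi_k+\beta_kv_k=\frac{A^\top\dot g_k}{\nu_k}-\frac{\dot t_k}{t_k^\star}v_k.$$
Substituting $s_j^\star t_k^\star\tilde y_{jk}=\lambda_j\nu_kz_{jk}-R^\star_{jk}$ gives
$$\mathcal L_{jk}=\lambda_j\nu_k\Lambda_{jk}+\big(\dot s_j/s_j^\star+\dot t_k/t_k^\star\big)R^\star_{jk}.$$

Since $\dot f_j\perp\hat u_j$, we have $|\langle\dot f_j,u_j\rangle|\le C\delta|\dot f_j|$. Hence
$$\|(\Phi,-\alpha)-\dot{\mathbf F}\|_\tau\le Cc_0\|\dot{\mathbf F}\|_\tau,$$
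and similarly for $(\Psi,-\beta)$. The constraints of $\mathcal U$ give $\sum_j\dot s_j=0$ and $\dot F^\top U=\dot F^\top(U-\hat U)$. Together with Lemma 4.1, these facts imply $\Gamma\le Cc_0\|\dot{\mathbf F}\|_\tau$. Since $\mathcal E\supseteq\Omega_\tau$, Lemma 4.3(2) yields
$$\|\mathcal L\|_{\mathcal E}\ge cN-C\Delta. \tag{5}$$

*Step 4: contraction.* Let $\mathbf G$ be the minimizer computed in step 1 of the algorithm. Put $Q=\mathcal B(\dot{\mathbf F},\dot{\mathbf G})$ and $R=\mathcal B(\mathbf F,\mathbf G)=R^\star+\mathcal L+Q$. Optimality over the convex set $\mathcal V$ gives $\langle\nabla_{\mathbf G}J,\dot{\mathbf G}\rangle_\tau\le0$. By (2), (4) and (5),
$$\langle\nabla_{\mathbf F}J,\dot{\mathbf F}\rangle_\tau\ge\langle R,\mathcal L+2Q\rangle_{\mathcal E}\ge\tfrac12\|\mathcal L\|_{\mathcal E}^2-C\|Q\|_{\mathcal E}^2-C\Delta^2\ge cN^2-C\Delta^2.$$

Let $\mathbf H$ be the change in $\mathbf F$ made by step 2 of the algorithm. By (2)–(4),
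$$|\langle\nabla_{\mathbf F}J,\mathbf H\rangle_\tau|=|\langle R,\mathcal B(\mathbf H,\mathbf G)\rangle_{\mathcal E}|\le C(N+\Delta)(\|\mathbf H\|_\tau+c_0N).$$
The variational inequality for the projection now gives
$$\begin{aligned}\|\dot{\mathbf F}+\mathbf H\|_\tau^2&\le\|\dot{\mathbf F}\|_\tau^2-\|\mathbf H\|_\tau^2-2c_0\langle\nabla_{\mathbf F}J,\dot{\mathbf F}+\mathbf H\rangle_\tau\\&\le\|\dot{\mathbf F}\|_\tau^2-cc_0N^2+Cc_0\Delta^2.\end{aligned}\tag{6}$$

Initially $\|\dot{\mathbf F}\|_\tau\le1$. After $T$ steps, therefore, $\|\dot{\mathbf F}\|_\tau^2\le(1-cc_0)^T+C\Delta^2$. The left side of (6) is nonnegative, so also $N^2\le C\|\dot{\mathbf F}\|_\tau^2/c_0+C\Delta^2$. From here on we absorb $c_0$ into the constants. The choice of $T$ then gives $N\le C\epsilon\tau$.

*Step 5: the output.* The matrix $Z'$ with entries $z'_{jk}=\sqrt r\langle f_j,g_k\rangle/(\lambda_j\nu_k)$ is a positive rescaling of $\hat X$. Moreover,
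$$\|Z'-Z\|_F\le C\sqrt r\big(\|\dot F\|_F\|G^\star\|+\|F\|\|\dot G\|_F\big)\le C\sqrt{nq}\,N.$$
This proves the bound on $\mathrm{Err}$.

Next, $\hat x_{jk}/(a_jb_k)=m_{jk}z'_{jk}$ with $0<m_{jk}\le C$. This proves the bound on $\mathrm{Err}_0$ when $\epsilon>c_0^2$. Otherwise $m_{jk}=s_j^\star t_k^\star/(s_jt_k)$, so $|m_{jk}-1|\le C(|\dot s_j|+|\dot t_k|)$. Lemma 4.1(1) gives $\sum_kz_{jk}^2\le2q$ and $\sum_jz_{jk}^2\le2n$. Hence $\mathrm{Err}_0(\hat X)\le CN/\tau\le C\epsilon$. ∎

## V. Proofs of the Lemmas

### A. Standard Facts

We use three concentration bounds [19, Theorems 5.1.1, 6.1.1, 7.2.1]. Let $M$ be a sum of at most $q$ independent matrices $M_i$ with $\|M_i\|\le B$. Whp:

- **(C1)** If $M_i\succeq0$, the dimension is at most $q$, and $\mathbb EM\succeq CBL\,I$, then $0.99\,\mathbb EM\preceq M\preceq1.01\,\mathbb EM$.
- **(C2)** If the dimensions are at most $q$, and both $\sum\mathbb EM_iM_i^\top$ and $\sum\mathbb EM_i^\top M_i$ have norm at most $\sigma^2$, then $\|M-\mathbb EM\|\le C(\sigma\sqrt L+BL)$.
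- **(C3)** If $M_i\succeq0$ have rank at most $q$, then $\|M\|^{1/2}\le\|\mathbb EM\|^{1/2}+C\sqrt{BL}$.

Bound (C3) does not involve the ambient dimension. It extends to a separable Hilbert space by taking increasing finite-dimensional compressions.

Below, $u,v$ are independent uniform unit vectors and $z=\sqrt r\langle u,v\rangle$. Uniformly in $r\ge3$, the density of $z$ is bounded above, and is bounded below on $[-1,1]$.

Let $P_\ell$ be the Gegenbauer polynomials for $S^{r-1}$, normalized by $P_\ell(1)=1$. They have the parity of $\ell$, and $P_2(x)=(rx^2-1)/(r-1)$. A subscript $\ell$ on a function denotes its entrywise spherical harmonic component of degree $\ell$. We use the following facts [20].

- **(S1)** For bounded $g$, $\mathbb E[g(z)\langle M(u),N(v)\rangle]=\sum_\ell\mathbb E[g(z)P_\ell(z/\sqrt r)]\langle M_\ell,N_\ell\rangle$.
- **(S2)** $P_\ell(x)=\mathbb E\zeta^\ell$, where $\zeta=x+i\sqrt{1-x^2}\,W$ and $W$ is a coordinate of a uniform point of $S^{r-2}$. Here $\mathbb EW^2=\frac1{r-1}$ and $\mathbb EW^4=\frac3{r^2-1}$.
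- **(S3)** If $h$ is a harmonic of degree $\ell$, its products with the $r$ coordinate functions contain only degrees $\ell\pm1$. Their components of degree $\ell-1$ have total squared norm $\frac{\ell}{2\ell+r-2}\|h\|^2$.

### B. Two Auxiliary Lemmas

**Lemma 5.1 (Sampling a kernel).** Let $h(u,v,\xi)$ take values in square matrices of size at most $r$. Suppose that $\|h\|$, $\|\mathbb E[hh^\top\mid u]\|$ and $\|\mathbb E[h^\top h\mid v]\|$ are always at most $B\le n/L$. Suppose also that the integral operator with kernel $\bar h=\mathbb E_\xi h$ has norm at most $\lambda$. Then whp the block matrix $H=[h(u_j,v_k,\xi_{jk})]$ satisfies
$$\|H\|/\sqrt{nq}\le\lambda+C\sqrt{BL/n}.$$

*Proof.* Let $H_k$ be the $k$-th block column. Given $v_k$, apply (C3) to $H_k^\top H_k$, a sum over $j$. Whp $\|H_k\|^2\le CnB$ for all $k$.

Given $U$, the $H_k$ are i.i.d. Apply (C3) to the matrices $H_kH_k^\top\mathbf 1\{\|H_k\|^2\le CnB\}$. Whp
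$$\|H\|\le\sqrt q\,\big\|\mathbb E[H_1H_1^\top\mid U]\big\|^{1/2}+C\sqrt{nBL}.$$

Let $\mathcal T_j$ map a vector $x$ to the $L^2$ function $\bar h(u_j,\cdot)^\top x$. The conditional expectation above has the same off-diagonal blocks as $[\mathcal T_j^*\mathcal T_{j'}]$, and its diagonal blocks have norm at most $B$. Its norm is therefore at most $\|\sum_j\mathcal T_j\mathcal T_j^*\|+B$.

The operators $\mathcal T_j\mathcal T_j^*$ are independent, have norm at most $B$, and have mean of norm at most $\lambda^2$. By (C3), $\|\sum_j\mathcal T_j\mathcal T_j^*\|^{1/2}\le\lambda\sqrt n+C\sqrt{BL}$. Combining these bounds and using $n\le q$ proves the lemma. ∎

Let $\pi_\tau=\mathbb P(|z|\le\tau)\asymp\tau$, and let $\mathbb E_\tau$ denote expectation conditional on $|z|\le\tau$. Put
$$m_2=\mathbb E_\tau z^2\asymp\tau^2,\qquad m_1=\frac{r-m_2}{r-1}\in[1,\tfrac32],\qquad \chi(u,v)=\sqrt{\frac r{m_1}}\,\Pi_uv+\frac{z}{\sqrt{m_2}}\,u.$$
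Then $|\chi|^2\le Cr$, and rotation invariance gives $\mathbb E_\tau[\chi\chi^\top\mid u]=I$. Define
$$\mathcal K(u,v)=\frac{\mathbf 1\{|z|\le\tau\}}{\pi_\tau}\chi(u,v)\chi(v,u)^\top,\qquad \mathcal K_0(u,v)=r(\Pi_uv)(\Pi_vu)^\top+uv^\top.$$

**Lemma 5.2 (Gap on the sphere).** If $r\ge3$ and $\tau\le c$, the integral operator with kernel $\mathcal K-\mathcal K_0$ has norm at most $0.92$.

*Proof.* We first bound $P_\ell(x)$ for $|x|\le\tau/\sqrt r$. We have $|P_2(x)|\le1/(r-1)$. For $\ell\ge4$, (S2) gives
$$(r-1)|P_\ell(x)|\le(r-1)\mathbb E(x^2+W^2)^2\le\frac3{r+1}+C\tau^2\le0.76. \tag{7}$$

For odd $\ell$ we claim that
$$\sqrt r\,|P_\ell(x)|\le0.02. \tag{8}$$
By Cauchy–Schwarz, $rP_\ell(x)^2\le r\,\mathbb E|\zeta|^2\,\mathbb E|\zeta|^{2\ell-2}\le2\,\mathbb E|\zeta|^{2\ell-2}$. Here $|\zeta|^2=1-(1-x^2)(1-W^2)$. The variable $W^2$ is stochastically largest when $r=3$, and even then it is below $1$ almost surely. So (8) holds for all $\ell$ above an absolute constant $\ell_0$.

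For odd $\ell\le\ell_0$, the number $(\zeta-x)^\ell$ is purely imaginary and lies within $\ell|x|$ of $\zeta^\ell$. Thus $\sqrt r|P_\ell(x)|\le\ell_0\tau$, which proves (8).

Now test the kernel against $\phi(u)+\alpha(u)u$ and $\psi(v)+\beta(v)v$, where $\phi(u)\perp u$ and $\psi(v)\perp v$.

*The $(\phi,\psi)$ term* is
$$\frac r{m_1}\mathbb E_\tau[\langle\phi,v\rangle\langle u,\psi\rangle]-r\,\mathbb E[\langle\phi,v\rangle\langle u,\psi\rangle].$$
The degree-one part $\phi_1$ is linear in $u$. It contributes zero, because $\mathbb E_\tau[ruu^\top\mid v]\psi=m_1\psi$ and $\mathbb E[ruu^\top]=I$.

Put $M(u)=(\phi-\phi_1)u^\top$ and $N(v)=v\psi^\top$, so that $\|M\|\le\|\phi\|$ and $\|N\|=\|\psi\|$. By (S3), $M_0=0$ and $\|M_2\|^2\le\frac3{r+4}\|\phi\|^2\le\frac37\|\phi\|^2$. By (S1) and parity, the term equals
$$\frac r{m_1}\sum_{\ell\ge2\text{ even}}\mathbb E_\tau[P_\ell(z/\sqrt r)]\langle M_\ell,N_\ell\rangle.$$
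Since $r/m_1\le1.01(r-1)$, (7) and Cauchy–Schwarz bound its absolute value by
$$1.01\big(\tfrac37+\tfrac47\cdot0.76^2\big)^{1/2}\|\phi\|\|\psi\|\le0.9\|\phi\|\|\psi\|.$$

*The $(\alpha,\beta)$ term* is $\mathbb E_\tau[z^2\alpha\beta]/m_2-\mathbb E\alpha\,\mathbb E\beta$. Only even degrees $\ell\ge2$ contribute, and for them $|P_\ell|\le1/2$. The term is at most $0.5\|\alpha\|\|\beta\|$ in absolute value.

*The $(\alpha,\psi)$ term* is $\sqrt{r/(m_1m_2)}\,\mathbb E_\tau[z\langle\alpha u,\psi\rangle]$. Only odd degrees contribute, so (8) bounds it by $0.02\|\alpha\|\|\psi\|$. The $(\phi,\beta)$ term is symmetric.

The matrix of these four bounds, $\begin{pmatrix}0.9&0.02\\0.02&0.5\end{pmatrix}$, has norm at most $0.92$. ∎

### C. Proof of Lemma 4.1

Part 1 follows from (C2).

*Scales.* We have $\mathbb Ez^{2m}\le2^mm!$ and $\sum_kb_k^{2m}\le q\mu^{2m-2}$. The moment form of Bernstein's inequality shows that whp all the sums
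$$\frac1{pq}\sum_k\xi_{jk}b_k^2z_{jk}^2\qquad\text{and}\qquad\frac1{pn}\sum_j\xi_{jk}z_{jk}^2$$
are within $c_0^2$ of $1$. By (1), both scale ratios are $1+O(\epsilon+c_0^2)$, with $\hat a_j/a_j\in[0.49,1.51]$ and $\hat b_k/b_k\in[0.32,3.1]$. Hence $|\tilde y_{jk}|/|z_{jk}|\in[0.1,10]$ on $\Omega$. This proves part 3.

*The sign matrix.* Let $\bar U=\sqrt{r/n}\,U$ and $\bar V=\sqrt{r/q}\,V$. We claim that whp, for $S\in\{S',S''\}$,
$$\|S-\bar U\bar V^\top\|\le\tfrac13,\qquad \|S\bar V-\bar U\|\le C\delta,\qquad \|S^\top\bar U-\bar V\|\le C\delta. \tag{9}$$

The kernel $\mathrm{sign}(z)/\omega$ has eigenvalue zero in even degrees. By Rodrigues' formula, its eigenvalue in odd degree $\ell$ is $P_{\ell-1}(0)$ computed in dimension $r+2$. This equals $1$ for $\ell=1$, and by (S2) it is at most $1/(r+1)\le1/4$ in absolute value for $\ell\ge3$.

The kernel $r\langle u,v\rangle$ is the projection onto degree one. The first bound in (9) therefore follows from Lemma 5.1 with $h=\xi\,\mathrm{sign}(z)/(p'\omega)-r\langle u,v\rangle$, where $\xi$ is now Bernoulli$(p')$, and $B=Cr/p$.

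For the second bound, condition on $U$. Then $S\bar V=\sum_kS_k\bar v_k^\top$ is an independent sum with mean $\bar U$, whose terms have norm at most $Cr/(pq)$. One of its variance matrices is $I/(p'\omega^2q)$. By the arcsine identity, the other is at most
$$\frac r{\omega^2nq}\Big(\big[\tfrac2\pi\arcsin\langle u_j,u_{j'}\rangle\big]_{j,j'}+\frac I{p'}\Big).$$
The bracketed matrix is a convex combination of odd Schur powers of the correlation matrix $UU^\top$. Its norm is thus at most $\|U\|^2\le2n/r$. Both variances are at most $Cr/(pq)$, and (C2) applies. The third bound is symmetric.

*Singular vectors.* Let $U_o,V_o$ be the polar factors of $\bar U,\bar V$. By part 1 and (9), $S'$ is within $C\delta$ of
$$U_oV_o^\top+(I-U_oU_o^\top)S'(I-V_oV_o^\top),$$
and the second summand has norm at most $1/3$. So the top $r$ singular values of $S'$ are $1+O(\delta)$. By Wedin's theorem, its top right singular vectors are within $C\delta$ of $\bar V$ in operator norm after a rotation $O$. Multiplying by $S'$ gives the same conclusion for the left singular vectors and $\bar U$, with the same $O$. We take $O=I$.

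The squared Frobenius error of the right singular vectors is at most $Cr\delta^2$. Each row that is set to zero contributes at least $r^2/q$ to it. There are thus at most $C\delta^2q/r$ such rows, and $\bar V$ has Frobenius norm at most $C\delta$ on them. Hence $\|V^{(0)}-\bar V\|\le C\delta$, and (9) gives $\|S''V^{(0)}-\bar U\|\le C\delta$.

*Rows.* Let $S^\circ=\mathrm{sign}(Z)/(\omega\sqrt{nq})$, and write
$$S''V^{(0)}-\bar U=(S''-S^\circ)V^{(0)}+S^\circ(V^{(0)}-\bar V)+(S^\circ\bar V-\bar U).$$
Whp every row of each term has norm at most $C\delta\sqrt{r/n}$:

- For the first term, condition on $U,V,\Omega'$ and use (C2) with $B=C\sqrt{r/n}\cdot r/(pq)$ and $\sigma^2=Cr^2/(pnq)$.
- For the second, the rows of $S^\circ$ have norm at most $C\sqrt{r/n}$.
- For the third, condition on $u_j$ and apply (C2) to the unit vectors $\mathrm{sign}(z_{jk})v_k$, whose mean is $\omega u_j$.

Normalizing the rows shows that $\hat U$ is $C\delta$-close to $U$. The argument for $\hat V$ is symmetric. ∎

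### D. Proof of Lemma 4.2

For unit vectors $x,x'$, the vectors $x-x'$ and $x+x'$ are orthogonal. Therefore
$$r\,\mathbb E\big|\langle u,x\rangle^2-\langle u,x'\rangle^2\big|=\tfrac2\pi|x-x'||x+x'|\le\tfrac4\pi.$$
Condition on $u_j,u_{j'}$ and apply (C2). The terms $i=j,j'$ contribute at most $2r/n$, so whp
$$\frac rn\sum_i\big|\langle u_i,u_j\rangle^2-\langle u_i,u_{j'}\rangle^2\big|\le\frac32\qquad\text{for all }j,j'. \tag{10}$$

For small $\rho$ and $e\in[-\rho,\rho]^n$, define
$$A(e)=\Big(\sum_i\hat u_i\hat u_i^\top\Big)\Big(\sum_i(1+e_i)u_i'\hat u_i^\top\Big)^{-1},\qquad f_j=(1+e_j)A(e)u'_j,\qquad \gamma_j(e)=\langle f_j,\hat u_j\rangle.$$
By construction $\sum_j(f_j-\hat u_j)\hat u_j^\top=0$. Taking the trace shows that the $\gamma_j$ have average $1$. It therefore suffices to make them all equal.

Let $M(e)=\frac rn\sum_ie_iu_iu_i^\top$, which has norm at most $2\rho$. Closeness and Lemma 4.1(1) give $A(e)=I-M(e)+O(\eta+\rho^2+\rho\delta)$. Hence
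$$e_j-\gamma_j(e)=-1+u_j^\top M(e)u_j+O(\eta+\rho^2+\rho\delta).$$

Subtract from $e-\gamma(e)$ the midpoint of the range of its coordinates. By (10), the result has all coordinates at most $\frac34\rho+C(\eta+\rho^2+\rho\delta)$ in absolute value. This is at most $\rho$ when $\rho$ is a large constant multiple of $\eta$ and $\eta,\delta$ are small.

We have defined a continuous map of the cube into itself. By Brouwer's theorem it has a fixed point, and there all the $\gamma_j$ are equal. Take $A=A(e)$ and $\lambda_j=1+e_j$. ∎

### E. Proof of Lemma 4.3

Condition on $u_j$. Since $\pi_\tau pq\ge CrL$, (C1) gives the bound on the row count, and also
$$0.99\,I\preceq\frac1{\pi_\tau pq}\sum_{k:(j,k)\in\Omega_\tau}\chi(u_j,v_k)\chi(u_j,v_k)^\top\preceq1.01\,I. \tag{11}$$
The same holds for columns. Part 1 follows because
$$\sqrt r\langle h,v\rangle=\big\langle\sqrt{m_1}\,\Pi_uh+\sqrt{m_2}\,\langle h,u\rangle u,\ \chi(u,v)\big\rangle.$$

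For part 2, put $h_j=\sqrt{m_1}\phi_j+\sqrt{m_2}\alpha_ju_j$ and $h'_k=\sqrt{m_1}\psi_k+\sqrt{m_2}\beta_kv_k$. Then
$$\Lambda_{jk}=\langle h_j,\chi(u_j,v_k)\rangle+\langle h_k',\chi(v_k,u_j)\rangle.$$
Let $H$ and $H'$ be the root mean squares of $|h_j|$ and $|h'_k|$. They are comparable to $\|(\Phi,\alpha)\|_\tau$ and $\|(\Psi,\beta)\|_\tau$.

The kernel $(\xi/p)\mathcal K$ satisfies the three size conditions of Lemma 5.1 with $B=Cr/(p\tau)$, and $\mathcal K_0$ satisfies them with $B=r$. Apply Lemmas 5.1 and 5.2 to their difference. Whp its block matrix has norm at most $0.93\sqrt{nq}$. Also, by Lemma 4.1(1),
$$\Big|\frac1{nq}\sum_{j,k}h_j^\top\mathcal K_0(u_j,v_k)h'_k\Big|=\Big|\frac{m_1r}{nq}\langle\Phi^\top U,V^\top\Psi\rangle+\frac{m_2}{nq}\sum_j\alpha_j\sum_k\beta_k\Big|\le C\Gamma H'.$$
Expanding the square and using (11), we obtain
$$\frac1{\pi_\tau pnq}\sum_{\Omega_\tau}\Lambda_{jk}^2\ge0.99(H^2+H'^2)-2(0.93H+C\Gamma)H'\ge0.05(H^2+H'^2)-C\Gamma^2.$$
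This proves part 2. ∎

### F. Proof of Lemma 4.4

By homogeneity take $\eta=1$. For each $\rho\in\{\frac12,\frac14,\dots\}$ with $\rho\ge1/(2\sqrt r)$, let $m=\lceil CL/\rho^2\rceil$.

A *code* consists of a set $I$ of rows, a set $J$ of columns, and a string in $\{\pm1\}^m$ for each of their elements. It determines the set $\mathcal P$ of pairs in $I\times J$ whose strings have normalized correlation at least $\rho/2$ in absolute value.

There are at most $(2q\cdot2^m)^N\le e^{2mN}$ codes with $|I|+|J|=N$. For a fixed code, Chernoff's bound gives $\mathbb P(|\Omega\cap\mathcal P|\ge2p|\mathcal P|+x)\le e^{-x}$. So whp all codes satisfy
$$|\Omega\cap\mathcal P|\le2p|\mathcal P|+3m(|I|+|J|).$$
Whp every column also has at most $2d$ observed entries.

Now fix $F,G$, discard their zero rows, and let $\gamma_{jk}$ be the cosine of the angle between $f_j$ and $g_k$. Encode each row by its signs with respect to $m$ random hyperplanes. By Hoeffding's inequality, some choice of hyperplanes puts all correlations within $\rho/8$ of $\frac2\pi\arcsin\gamma_{jk}$.

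For any $I,J$, the resulting set $\mathcal P$ contains every pair in $I\times J$ with $|\gamma_{jk}|>\rho$, and it contains only pairs with $|\gamma_{jk}|\ge\rho/3$. Multiply the last display by $4\rho^2$ and sum over $\rho$:
$$\sum_{\Omega\cap(I\times J)}\gamma_{jk}^2\mathbf 1\{\gamma_{jk}^2>1/r\}\le Cp\sum_{I\times J}\gamma_{jk}^2+CL\log r\,(|I|+|J|).$$

Apply this to $I=\{j:2^{-i-1}<|f_j|\le2^{-i}\}$ and $J=\{k:2^{-l-1}<|g_k|\le2^{-l}\}$. Multiply by $4^{-i-l}$ and sum over $i,l\ge0$. Pairs with $\gamma_{jk}^2\le1/r$ are handled by the column counts. We get
$$\sum_\Omega\langle f_j,g_k\rangle^2\le Cp\|FG^\top\|_F^2+CL\log r\,(\|F\|_F^2+\|G\|_F^2)+\frac{2d}r\|G\|_F^2.$$
The lemma follows from $\|FG^\top\|_F^2\le\frac nr\|G\|_F^2$, $d\ge rL\log r$, and $n\le q$. ∎

## VI. Lower Bounds: Proof of Theorem 2.2

### A. Rank at Least Three

The rounding satisfies (1). Let $\eta=c'\epsilon r/(d\log d)$, with $c'$ small.

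Let $\mathcal A$ be the event that, for every unit $h$, at least 97% of the rows satisfy $c\le\sqrt r|\langle u_j,h\rangle|\le C$. These conditions define a class of VC dimension $O(r)$. Since $n\ge Cr$, the uniform law of large numbers gives $\mathbb P(\mathcal A)\ge0.99$.

*Removing the scalings.* Independently choose a uniform ordered pair of distinct columns $k,l$. For an estimate $\hat X$, put $\zeta_j=z_{jl}\hat x_{jk}/\hat x_{jl}$, or zero if the denominator vanishes. Call a unit vector $v$ *compatible* if, for some $t>0$,
$$|t\zeta_j-\sqrt r\langle u_j,v\rangle|\le C\eta$$
on at least 90% of the rows.

Suppose that $\mathcal A$ holds and $\mathrm{Err}(\hat X)<\eta$. Choose $E=D_1\hat XD_2-Z$ with $\|E\|_F^2\le\eta^2nq$. With probability at least $0.98$ over $(k,l)$, each of these two columns of $E$ has at most 1% of its entries above $100\eta$ in absolute value. With $t=(D_2)_{kk}/(D_2)_{ll}$, at least 92% of the rows then satisfy
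$$t\zeta_j=z_{jl}\,\frac{z_{jk}+E_{jk}}{z_{jl}+E_{jl}}=z_{jk}+O(\eta).$$
Thus $v_k$ is compatible.

If $v,v'$ are compatible with $t'\le t$, then $\sqrt r|\langle u_j,v'-(t'/t)v\rangle|\le2C\eta$ on 80% of the rows. On $\mathcal A$, all compatible vectors therefore lie within $C\eta$ of one line. They have uniform measure at most $(C\eta)^{r-1}$.

*Counting.* Condition on everything except $v_k$, including the estimator's randomness. Then $\zeta$ depends on $v_k$ only through the rounded observations in column $k$.

Outside an event of total probability $0.02$, this column has at most $100d$ observations, all with $|z_{jk}|\ge c/d$. Since $|z_{jk}|\le\sqrt r$, their rounded values are then determined by the signs of at most $N=\lceil Cd\log d/\epsilon\rceil$ fixed affine functions of $v_k$.

Under stereographic projection these become quadratics in $r-1$ variables. By Warren's theorem [21], they have at most $(8eN/(r-1))^{r-1}$ strict sign patterns. Hence
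$$\mathbb P(\mathcal A\text{ holds and }v_k\text{ is compatible})\le0.02+(CN\eta/r)^{r-1}\le0.03.$$
It follows that $\mathbb P(\mathrm{Err}(\hat X)<\eta)\le0.01+0.03/0.98<0.1$. ∎

### B. Rank Two

Write $z_{jk}=\sqrt2\sin(\vartheta_j-\varphi_k)$ with independent uniform angles. Obtain $Z'$ by applying $x\mapsto x+\eta\sin4x$ to every angle, for small $\eta>0$. Since $|\sin4\vartheta-\sin4\varphi|\le4|\sin(\vartheta-\varphi)|$,
$$|z'_{jk}-z_{jk}|\le4\eta|z_{jk}|. \tag{12}$$

The cross ratio $z_{jk}z_{j'k'}/(z_{jk'}z_{j'k})$ is invariant under rescaling. At $(\vartheta_j,\vartheta_{j'},\varphi_k,\varphi_{k'})=(0,\frac\pi2,\frac\pi4,\frac\pi8)$, the deformed cross ratio is $\cot(\frac\pi8+\eta)$, which has nonzero derivative in $\eta$.

By continuity, there are four fixed arcs around these angles on which, for all small $\eta$, the entries of $Z$ and $Z'$ are bounded away from zero and their cross ratios differ by at least $c\eta$. With probability at least $1-Ce^{-cn}$, each arc contains a constant fraction of the corresponding angles.

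On this event, suppose one matrix has rescalings within $\eta'\sqrt{nq}$ of $Z$ and of $Z'$ in Frobenius norm. Averaging over the quadruples in the arcs gives a quadruple whose eight errors are all at most $C\eta'$. Comparing cross ratios gives
$$\eta'\ge c\eta. \tag{13}$$

Take $\eta=c\min(\epsilon,q^{-1/2})$. Each deformed angle has density $1+O(\eta)$ relative to the uniform law. So the laws of $Z$ and $Z'$ have relative entropy $O(q\eta^2)$, and total variation distance at most $0.01$.

Suppose an estimator has error below $c\eta$ with probability above $3/4$ both without noise and under the noise $Z'-Z$, which is admissible by (12). Given the observed entries of $Z'$, its output is then close to both $Z'$ and $Z$ with probability above $0.49$. This contradicts (13). ∎

## VII. Rigidity Without Isotropy: Proof of Theorem 2.3

We may take all scales equal to one. For $r=1$, two matrices with the same signs differ by positive scalings. For $r=2$, use (12) and (13) with $\eta=\epsilon/4$. Their proof needs only that the densities are bounded below.

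Now let $r\ge3$, $p=1$ and $\tau=CL/n$. Each direction can be generated by drawing it from the uniform law with probability $1/K$, and otherwise from a density bounded by $K+1$. Condition on these choices. Whp there are sets $I,J$ of $\lfloor n/2K\rfloor$ rows and $\lfloor q/2K\rfloor$ columns with i.i.d. uniform directions. Lemmas 4.1(1), 4.2 and 4.3 apply to this block. In particular, all singular values of $U/\sqrt n$ and $V/\sqrt q$ are of order one.

*Factorization.* Let $X'$ be as in the definition of $\mathcal R(\epsilon)$, and let $\dagger$ denote the pseudo-inverse. The rows of $X'V^{\dagger\top}/\sqrt r$ and $X'^\top U^{\dagger\top}/\sqrt r$ are within $C\epsilon$ of those of $U$ and $V$. Also $U^\dagger X'V^{\dagger\top}/\sqrt r=I+O(\epsilon)$. Since $X'$ has rank at most $r$,
$$X'=X'V^{\dagger\top}(U^\dagger X'V^{\dagger\top})^{-1}U^\dagger X'.$$
Thus $x'_{jk}=\sqrt r\langle u_j',v_k'\rangle$ with $|u_j'-u_j|\le C\epsilon$ and $|v_k'-v_k|\le C\epsilon$.

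Apply Lemma 4.2 on the rows $I$, with $\hat u_j=u_j$, to obtain $A$. For all $j,k$, rescale $Au_j'$ and $A^{-\top}v_k'$ by factors $1+O(\epsilon)$ to the form $u_j+\phi_j$ and $v_k+\psi_k$, with $\phi_j\perp u_j$ and $\psi_k\perp v_k$. Then
$$|\phi_j|,|\psi_k|\le C\epsilon,\qquad \sum_{j\in I}\phi_ju_j^\top=0,\qquad \sqrt r\langle u_j+\phi_j,v_k+\psi_k\rangle=z_{jk}(1+O(\epsilon)).$$
Whenever $|z_{jk}|\le\tau$, it follows that
$$|\langle\phi_j,v_k\rangle+\langle u_j,\psi_k\rangle|\le C\epsilon\tau+C\epsilon\min(|\phi_j|,|\psi_k|). \tag{14}$$

*The uniform block.* Apply Lemma 4.3 on $I\times J$ with $\alpha=\beta=0$, so that $\Gamma=0$. For $\epsilon\le c$, the last term of (14) is absorbed. The mean squares of $|\phi_j|$ over $I$ and of $|\psi_k|$ over $J$ are therefore at most $C\epsilon^2\tau^2$.

*The other rows and columns.* The proof of Lemma 4.3(1) for a column conditions on $v_k$, so it also applies to $k\notin J$. With (14), it gives
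$$\tau n|\psi_k|^2\le C\sum_{j\in I:\,|z_{jk}|\le\tau}\big(\epsilon^2\tau^2+|\phi_j|^2\big).$$
Because the densities are bounded, whp each $j$ occurs in at most $C\tau q$ of these sums. Summing over $k$ gives $\|\Psi\|_F^2\le Cq\epsilon^2\tau^2$. Symmetrically, $\|\Phi\|_F^2\le Cn\epsilon^2\tau^2$.

The matrix $\sqrt r(U+\Phi)(V+\Psi)^\top$ is a positive rescaling of $X'$. Hence $\mathrm{Err}(X')\le C\epsilon\tau$. ∎

## VIII. Conclusions

For random matrices of rank at least three, adversarial relative noise can do little more than rescale rows and columns. Once the scalings are removed, the optimal error is $\epsilon r/(np)$ up to logarithmic factors, and AltGDmin on the smallest entries attains it. In rank two, the noise can also deform the projective line, and a floor remains.

Two gaps remain. The upper and lower bounds differ by a factor of order $\log q\log(np)$. For non-uniform directions, we proved rigidity under full observation but did not give a completion algorithm.
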